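# Every Bounded Scoring Rule Can Be Paid by Reading Two Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Azar and Micali proved that a bounded, deterministic and strictly proper scoring rule must query a constant fraction of the $N$ probabilities reported by an expert. They also gave a stochastic version of the quadratic rule that makes two queries. That version divides the expert's incentives by about $N$, and it trusts her probabilities to sum to one.

We let the expert submit an encoded report, and we place no trust in the encoding. We prove that *every* bounded scoring rule can then be paid by reading two bits, with all incentives scaled by exactly one half. With $q$ bits the factor is $1-2^{1-q}$, and no larger factor can be guaranteed.

For rules computable by circuits of nearly linear size, an encoding of length $N^{1+\epsilon}$ already gives a constant factor with two bits. We determine the worst-case tradeoff between length, queries and incentives for such rules up to constants. Finally, although one bit cannot reproduce every rule, it can penalize errors in total variation as strongly as any bounded rule, up to a constant factor and a small additive term.

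## 1 Introduction

**Motivating examples.** A campaign hires an expert to forecast which of $n$ provinces it will carry. There are $N=2^n$ states of the world, so the campaign can inspect only a tiny part of the forecast. It also has views about how the expert should be paid. It may want to give her a share of the value of the decision it will base on her forecast. It may instead have computed the contract that best rewards her for running polls. Either contract is a scoring rule, and either may depend on all $N$ probabilities in a complicated way. Must the campaign give up the rule it wants for a rule that is cheap to evaluate?

**What two queries have achieved so far.** A scoring rule pays $S(X,\omega)$ when the expert reports the distribution $X$ and the state $\omega\in\Omega$ occurs. It is *strictly proper* if an expert who believes $D$ has $X=D$ as her only best report. Throughout, $N=|\Omega|$ and payments lie in $[0,1]$. The standard example is the quadratic rule [8],
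$$B(X,\omega)=\tfrac12\big(1+2X(\omega)-\|X\|_2^2\big).$$

Azar and Micali [1] estimate $\|X\|_2^2$ from one random entry of $X$, and so obtain a strictly proper rule with two queries. Three difficulties remain.

1. The construction is tailored to one rule.
2. An expert who reports $X$ instead of $D$ loses only $\|X-D\|_2^2/N$. If $D$ is uniform, declaring half of the states impossible costs her $1/N^2$.
3. As they point out, she profits from submitting numbers whose sum exceeds one.

### 1.1 Encoding a Distribution

The second difficulty is unavoidable if $B$ is to be paid from a list of probabilities. Suppose a rule makes $q$ queries to the list and pays $a(\omega)+bB(X,\omega)$ on average. Give $\omega$ mass $1/2$, and put the remaining mass either on one random state or equally on two. The two values of $B$ differ by $1/16$, and the rule sees a difference with probability at most $2q/(N-1)$. Hence $b\le 32q/(N-1)$.

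A familiar Fourier identity shows that other encodings can do better. For $\Omega=\{0,1\}^n$, ask the expert for the expectation $z_r\in[-1,1]$ of every parity $(-1)^{r\cdot\omega}$. Choose $r$ uniformly and pay $1-\frac14(z_r-(-1)^{r\cdot\omega})^2$. By Parseval's identity, the encoding of $X$ earns $\frac12+\frac12B(X,\omega)$.

This identity is special to the quadratic rule, but it suggests the following general interaction.

1. The expert commits to a table $z$ of symbols, for instance through a Merkle tree as in [1].
2. The state $\omega$ is realized.
3. The decision maker tosses coins, reads $q$ symbols of $z$, and pays.

The expert may fill in the table however she likes. It need not encode any distribution.

### 1.2 What an Encoding Must Preserve

**Exactness.** In every state, the encoding of $X$ should earn $a(\omega)+bS(X,\omega)$ on average.

**No profitable forgery.** Whatever the expert believes, no table should earn more than the best correctly encoded report.

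**Fidelity.** The factor $b$ should be large. It multiplies both the cost of every lie and the value of every piece of information the expert might acquire. Equivalently, a budget of $1/b$ restores the incentives of $S$ in full.

### 1.3 Our Results

Our main result gives the exact price of reading few symbols. Let the alphabet have size $m$.

> For every $q\ge2$, every bounded scoring rule can be implemented by reading $q$ symbols, with fidelity $1-m^{1-q}$ (Theorem 2). No larger fidelity can be guaranteed, even with adaptive queries and tables of unlimited length (Theorem 1).

Thus two bits keep one half of the incentives and eight bits keep more than 99%, for any rule and any number of states.

The tables that achieve this optimum are enormous. Theorem 3 shortens them, using probabilistically checkable proofs, and Theorem 4 gives a matching lower bound. Consider rules whose $N$ payments are computed by a circuit of size $N\operatorname{polylog}N$, and tables of $L\ge N\log^CN$ bits, with $C$ large enough. The best fidelity that can be guaranteed with $q\ge2$ queries is
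$$\Theta\left(\min\left\{1,\ \frac{q\log(L/N)}{\log N}\right\}\right).\tag{1}$$
In particular, two bits of a table of length $N^{1+\epsilon}$ give fidelity $\Omega(\epsilon)$. This removes all three difficulties above.

Theorem 1 also shows that no positive fidelity can be guaranteed with one query. Nevertheless, Theorem 5 gives a particular one-bit rule, with a table of nearly linear length, under which an error $\Delta$ in total variation costs $\Omega(\Delta^2/\log N)$, less a small additive term. No bounded rule improves on this order, however much of the report it reads.

## 2 Prior Work

### 2.1 Scoring Rules with Few Queries

The closest work is [1]. Dawid, Lauritzen and Parry [10] characterize rules that query the mass function only on a neighborhood of the realized state. Matheson and Winkler [22] score a cumulative distribution function by averaging over thresholds, as the parity example averages over parities. These papers fix a representation and look for rules that suit it. We fix an arbitrary rule and build the representation.

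Rational proofs [2] use scoring rules to pay for computation. Their reward gaps and their relation to classical proof systems are studied in [9, 17]. There the input is given, and the prover is paid for a correct answer about it. Here the expert chooses the input, and her preferences among all inputs must be preserved under every belief. In [3] a principal inspects one coordinate of the data, whereas our decision maker sees the state and economizes on reading the report.

Haghtalab, Musco and Waggoner [19] study rules whose penalty grows with the squared $\ell_1$ error. We use their criterion in Section 6.

### 2.2 Proof Checking and Local Decoding

Our tools come from the study of probabilistically checkable proofs.

- Theorem 1 uses a rounding scheme of Trevisan [27], in the form given for larger alphabets in [24].
- Theorem 2 uses the folded long code of Bellare, Goldreich and Sudan [5] and a relative of the noise test of Khot, Kindler, Mossel and O'Donnell [21]. We give each report its own noise rate, set by its score. This yields a guarantee with no error term.
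- Theorem 3 follows the nested construction of relaxed locally decodable codes by Ben-Sasson, Goldreich, Harsha, Sudan and Vadhan [6] (see also [16]).
- Theorem 4 adapts the lower bounds for such codes by Goldberg, Gur and Saraogi [14, 15], which build on [18].

Those codes give guarantees for words close to a codeword, and they tolerate a small probability of error. An expert can submit any word, and she will exploit an arbitrarily small advantage. Definition 2 below is written for that situation.

## 3 An Impossibility Theorem

A finite table can name only finitely many reports. We therefore fix a finite set $R$ of distributions, such as all those of a given numerical precision, and a rule $S:R\times\Omega\to[0,1]$. The expert's belief need not lie in $R$. Section 4 also treats infinite $R$. We write $\log$ for the logarithm in base 2.

**Definition 1.** *Let $\Sigma$ be an alphabet of size $m\ge2$. A* $q$-probe rule *of length $L$ assigns to each state $\omega$ a finitely supported distribution over decision trees. Each tree reads at most $q$ cells of a table $z\in\Sigma^L$, possibly adaptively, and outputs a payment in $[0,1]$. We write $P(z,\omega)$ for the expected payment.*

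We assume that no tree reads a cell twice on the same path.

**Definition 2.** *A probe rule* implements $S$ with fidelity $b>0$ *if there are numbers $a(\omega)$ and tables $z^X$, for $X\in R$, such that:*

1. *$P(z^X,\omega)=a(\omega)+bS(X,\omega)$ for all $X$ and $\omega$;*
2. *for every table $z$ there is a probability distribution $\lambda_z$ on $R$ with*
$$P(z,\omega)\le a(\omega)+b\sum_{X\in R}\lambda_z(X)S(X,\omega)\quad\text{for all }\omega.$$

It is essential that $\lambda_z$ does not depend on $\omega$. By the minimax theorem, given the first condition, the second is equivalent to the absence of profitable forgeries. Under any belief, the expected loss from submitting $z$ is at least $b$ times the loss under $S$ from a report drawn from $\lambda_z$. In particular, if $S$ is strictly proper and the belief $D$ lies in $R$, then $z^D$ is optimal, and $\lambda_z(D)=1$ for every optimal $z$.

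Our hard example is an election. Let $\Omega=\{0,1\}^n$, and let $j(X)$ be the first province $j$ that maximizes $\Pr_X[\omega_j=1]$. Define
$$S_n(X,\omega)=\left(1-\tfrac1n\right)\omega_{j(X)}+\tfrac1nB(X,\omega).$$
The expert is paid mostly for naming a province that the campaign carries. The first term is proper and the second is strictly proper, so $S_n$ is strictly proper. Let $R$ be any finite set containing the point masses at the unit vectors $e_1,\dots,e_n$.

**Theorem 1.** *Let $q\ge1$, $n\ge2$ and $K=\lfloor n^{1/12}\rfloor$. If a $q$-probe rule of any length implements $S_n$ with fidelity $b$, then*
$$b\le 1-m^{1-q}+\frac{m+q+4}{K}.$$

### 3.1 Proof of Theorem 1

We choose $K$ random states in which the campaign is likely to carry disjoint sets of provinces. A legitimate report can then do well in only one of them. We forge a table that earns nearly an $m^{1-q}$ fraction of the winning payment in all of them.

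Let $z^j$ encode the point mass at $e_j$. In state $e_1$ the reports encoded by $z^1$ and $z^2$ score 1 and 0, so $b\le1$.

**The states.** Draw $K$ independent lists, each consisting of $s=K^4$ independent uniform provinces. Let $\omega^k$ be the indicator vector of the provinces in list $k$. Put
$$\bar a=\mathbb E\,a(\omega^k),\qquad H=\mathbb E\,P(z^j,\omega^k),$$
where $j$ is a uniform entry of list $k$. Neither number depends on $k$, and
$$\bar a+b(1-1/n)\le H\le1.$$

The lists are pairwise disjoint except with probability $K^2s^2/n\le1/K$. When they are disjoint, every report has average score at most $1/K+1/n$ over the $K$ states. So for any random table $Z$, even one that depends on the lists, Definition 2 gives
$$\mathbb E\,\frac1K\sum_kP(Z,\omega^k)\le\bar a+\frac{3b}K\le H-b+\frac4K.\tag{2}$$

**The forgery.** For a cell $i$ and a symbol $c$, let $p_i(c)$ be the fraction of all provinces $j$ with $z^j_i=c$. Let $p_i^k(c)$ be the same fraction among the entries of list $k$. Call cell $i$ *$k$-biased* if $|p_i^k(c)-p_i(c)|>1/K$ for some $c$. By Chebyshev's inequality, this has probability at most
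$$\sum_c\frac{K^2p_i(c)}{s}=\frac1{K^2}.$$

Set $t_i=p_i^k$ if $i$ is $k$-biased for exactly one $k$, and set $t_i=p_i$ otherwise. Fill in the cells of $Z$ independently, with
$$\Pr[Z_i=c]=\left(1-\frac1q\right)\frac1m+\frac1q\,t_i(c)\ \ge\ \big(m^{1-q}\,t_i(c)\big)^{1/q}.\tag{3}$$
The last step is the weighted inequality of arithmetic and geometric means.

**Its payment.** Fix the lists, an index $k$, and a tree used in state $\omega^k$. For a leaf $v$, let $\mu(v)$ be the probability that $z^j$ reaches $v$ when $j$ is a uniform entry of list $k$. Call $v$ *clean* if no cell on its path is $k'$-biased for any $k'\ne k$.

If the path to a clean leaf $v$ reads $c$ in cell $i$, then
$$t_i(c)\ge p_i^k(c)-1/K\ge\mu(v)-1/K.$$
The path reads at most $q$ cells, so by (3) the table $Z$ reaches $v$ with probability at least $m^{1-q}(\mu(v)-1/K)$. There are at most $m^q$ leaves. Hence the expected payment of $Z$ in this tree is at least
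$$m^{1-q}\cdot(\text{average payment of }z^j)-\mu(\text{unclean leaves})-m/K.$$

Once list $k$, the tree and $j$ are fixed, the path of $z^j$ is fixed, and the other lists are independent of it. This path therefore ends in an unclean leaf with probability at most $qK/K^2$. Averaging, we get
$$\mathbb E\,P(Z,\omega^k)\ge m^{1-q}H-(m+q)/K.$$
Together with (2), this gives $b\le(1-m^{1-q})H+(m+q+4)/K$. Since $H\le1$, the theorem follows. ∎

**A remark on tightness.** The forger above fills in each cell independently, and one might expect a cleverer forger to do better. The next section shows that the bound $1-m^{1-q}$ is exact.

## 4 A Universal Construction

**Theorem 2.** *For all $q,m\ge2$, every rule $S:R\times\Omega\to[0,1]$ is implemented with fidelity $1-m^{1-q}$ by a nonadaptive $q$-probe rule whose payments are 0 or 1.*

### 4.1 Facts about Collisions

**Lemma 1.** *For every probability vector $g\in\mathbb R^m$ and every integer $q\ge2$,*
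$$\sum_cg_c^q\le m^{1-q}+\frac{1-m^{1-q}}{1-1/m}\left(\|g\|_2^2-\frac1m\right).$$

*Proof.* Put $A_r=\sum_cg_c^r$. If $x,y\ge0$ and $x+y\le1$, then
$$|x^r-y^r|\le|x-y|(x+y)^{r-1}\le|x-y|.$$
Therefore
$$A_{r+1}-\frac{A_r}m=\frac1m\sum_{c<c'}(g_c^r-g_{c'}^r)(g_c-g_{c'})\le\frac1m\sum_{c<c'}(g_c-g_{c'})^2=A_2-\frac1m.$$
Induction gives $A_q-m^{1-q}\le(1+m^{-1}+\dots+m^{2-q})(A_2-1/m)$, which is the claim. ∎

We also use the orthogonal decomposition of functions on a product space [23, Chapter 8]. Let $u$ be uniform in $\mathbb Z_m^R$. Every $F:\mathbb Z_m^R\to\mathbb R^m$ is a sum of mutually orthogonal functions $F_I$, indexed by the subsets $I\subseteq R$, such that
$$\mathbb E[F\mid u_J]=\sum_{I\subseteq J}F_I\quad\text{for every }J\subseteq R.$$

### 4.2 Proof of Theorem 2

Identify $\Sigma$ with $\mathbb Z_m$. Call a function $f:\mathbb Z_m^R\to\mathbb Z_m$ *folded* if $f(u+c\mathbf 1)=f(u)+c$ for all $u$ and $c$. The table has one cell for each $u$ whose first coordinate is zero. Every table extends to exactly one folded function $f$, and each value of $f$ costs one probe. The report $X$ is encoded by $f(u)=u_X$.

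> **Universal Rule.** In state $\omega$:
>
> 1. Form $J\subseteq R$ by including each report $X$ independently with probability $S(X,\omega)$.
> 2. Choose $u^1,\dots,u^q\in\mathbb Z_m^R$ uniformly, subject to their agreeing on the coordinates in $J$.
> 3. Pay 1 if $f(u^1)=\dots=f(u^q)$, and pay 0 otherwise.

Let $a=m^{1-q}$ and $b=1-a$. The encoding of $X$ is paid with certainty if $X\in J$, and with probability $a$ otherwise. Its expected payment is $a+bS(X,\omega)$, as required.

Now let $f$ be any folded function, and let $F(u)\in\mathbb R^m$ be the unit vector with its 1 in position $f(u)$. Put $W_I=\mathbb E\|F_I\|_2^2$, so that $\sum_IW_I=1$. Folding makes $f(u)$ uniform, which gives $W_\emptyset=1/m$. Thus the numbers $w_I=W_I/(1-1/m)$ form a probability distribution on the nonempty sets $I$.

Condition on $J$ and on the common coordinates $u_J$. The $q$ values of $f$ are then independent with law $g=\mathbb E[F\mid u_J]$, so they coincide with probability $\sum_cg_c^q$. Averaging over $u_J$ gives $\mathbb E\|g\|_2^2=\sum_{I\subseteq J}W_I$. By Lemma 1,
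$$P(f,\omega)\le a+b\sum_{I\ne\emptyset}w_I\Pr[I\subseteq J]=a+b\sum_{I\ne\emptyset}w_I\prod_{X\in I}S(X,\omega).$$
A product of numbers in $[0,1]$ is at most their average. So the second condition of Definition 2 holds with
$$\lambda_f(X)=\sum_{I\ni X}\frac{w_I}{|I|},$$
which is a probability distribution that does not depend on $\omega$. ∎

**Uniqueness.** Suppose $S$ is strictly proper and the expert believes $D\in R$. An optimal table has $\lambda_f(D)=1$, so $f$ depends only on $u_D$. By folding, $f(u)=u_D+c$ for a constant $c$. Up to this shift, her only optimal table is the encoding of the truth.

**A continuum of reports.** The theorem also holds when $R$ consists of all distributions, if tables are folded functions that are measurable for the product $\sigma$-algebra. Such a function depends on countably many coordinates. The proof then applies with $I$ ranging over the finite sets of those coordinates.

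## 5 Shortening the Table

The table above has $m^{|R|-1}$ cells. We now make its length comparable to the cost of computing $S$. From here on the alphabet is binary.

**Definition 3.** *Let the reports be named by bit strings of a fixed length. The rule $S$ has* size $T$ *and* precision $\ell$ *if*
$$S(X,\omega)=\sum_{t=1}^{\ell}\pi_t\,s_t(X,\omega)$$
*for a fixed probability vector $\pi$ and digits $s_t(X,\omega)\in\{0,1\}$, and a Boolean circuit of size $T\ge N\ell$ checks that its input names a report and outputs all $N\ell$ digits.*

Ordinary binary expansions correspond to $\pi=(\frac12,\frac14,\dots,2^{1-\ell},2^{1-\ell})$. We count input wires in the size of a circuit.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $q\ge2$ and all integers $1\le d\le\log N$, every rule of size $T$ and precision $\ell$ has a nonadaptive $q$-probe implementation with*
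$$b=1-e^{-cq/d},\qquad L\le\big(T+(N\ell)^{1+1/d}\big)\operatorname{polylog}T.$$
*Under every belief, each optimal table begins with the name of a report that is optimal for $S$.*

By the last sentence, the decision maker can read the forecast itself directly from an optimal table.

### 5.1 Facts from Coding and Proof Checking

Distances in this section are relative Hamming distances.

**Lemma 2** (Spielman [25]). *There is a constant $\delta>0$ such that, for every $k$, there is a code $E:\{0,1\}^k\to\{0,1\}^{O(k)}$ of distance at least $\delta$, computed by a circuit of size $O(k)$, in which each codeword begins with its message.*

For $k=1$ we take $E$ to be the identity.

**Lemma 3** (Dinur's assignment tester [11], building on [7]). *There is a constant $0<\kappa\le1$ with the following property. Every satisfiable circuit $\Phi$ of size $s$ can be converted in polynomial time into a list of $s\operatorname{polylog}s$ clauses of three literals, over its input $y$ and new auxiliary variables. If $\Phi$ accepts $y$, some setting of the auxiliary variables satisfies every clause. If $y$ is at distance $\Delta$ from the nearest accepted input, every setting violates at least a $\kappa\Delta$ fraction of the clauses.*

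Dinur's constraints involve two symbols from a fixed alphabet. Rewriting each as a bounded number of clauses affects only the constants.

**Lemma 4** (Garey, Johnson and Stockmeyer [12]). *A clause of three literals can be replaced by ten clauses of at most two literals, using one new variable. The best setting of this variable satisfies exactly seven of them if the original clause is true, and six if it is false.*

### 5.2 Proof of Theorem 3

**The table.** Make the $N\ell$ pairs $(\omega,t)$ the leaves of a tree of depth $d$ in which each node has at most $\lceil(N\ell)^{1/d}\rceil$ children. Attach one more node, the *top*, above the root.

A report $X$ determines a message at every node. At the top, the message is the name of $X$. At any other node, it is the list of digits $s_t(X,\omega)$ for the leaves below that node. The table contains a word $y_u$ for each node $u$, starting with the top. In $z^X$, this word is the encoding under $E$ of the message at $u$.

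For each edge $(u,v)$, take a circuit that accepts exactly when $y_u$ encodes a message (a valid name, if $u$ is the top) and $y_v$ encodes the message that it determines at $v$. In the input to this circuit, repeat the shorter word until each word accounts for at least a third of the input. The circuit also checks that the copies agree. Apply Lemma 3, identify all copies with the same cells of the table, and add the auxiliary variables to the table. In $z^X$ they are set so that all clauses hold.

The top edge uses $T\operatorname{polylog}T$ cells. The words on each level have total length $O(N\ell)$, and each word takes part in $O((N\ell)^{1/d})$ edges. Since $d\le\log T$, the length is as claimed.

**Decoding an arbitrary table.** Given $z$, decode each word to the message of a nearest codeword, allowing only valid names at the top. Let $X^*$ be the report obtained at the top. We will take $\lambda_z$ to be the point mass at $X^*$.

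Call an edge *broken* if the message decoded at the child is not the one determined by the message decoded at the parent. A word is at distance at least $\delta/2$ from every allowed codeword other than the one it was decoded to. So the input to the circuit of a broken edge is at distance at least $\delta/6$ from every accepted input. At least a fraction $\gamma=\kappa\delta/6$ of that edge's clauses are therefore violated.

A *test* for the leaf $(\omega,t)$ chooses one of the $d+1$ edges above it uniformly, and then chooses a uniform clause of that edge. There are two cases.

- If no edge above the leaf is broken, the leaf's bit equals $s_t(X^*,\omega)$.
- If some edge above it is broken, a test finds a violated clause with probability at least $\gamma/(2d)$.

Put $c=\gamma/200$. In state $\omega$, the rule first draws $t$ from $\pi$. It suffices to show that, given $t$, the expected payment is at most $a+b\,s_t(X^*,\omega)$, with equality for correctly encoded tables.

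**Four or more probes.** Run $\lfloor(q-1)/3\rfloor\ge q/6$ independent tests. Pay 0 if any of them finds a violated clause. Otherwise pay $1-b$ plus $b$ times the leaf's bit. Let $a=1-b$.

A correct encoding earns exactly $a+b\,s_t(X^*,\omega)$, and a table with no broken edge above the leaf earns at most this. A table with such an edge earns at most $e^{-\gamma q/(12d)}<a$.

**Two or three probes.** Apply Lemma 4 to every clause and add the new variables to the table, set optimally in $z^X$. With probability $b$, pay the leaf's bit. Otherwise select a clause as in a test, choose one of its ten replacements uniformly, and pay 1 if that replacement is satisfied. This takes at most two probes. Let $a=\frac7{10}(1-b)$.

Again a correct encoding earns exactly $a+b\,s_t(X^*,\omega)$, and a table with no broken edge above the leaf earns at most this. With a broken edge, a table gains at most $b\le3\gamma/(200d)$ from the leaf. It loses at least $(1-b)\gamma/(20d)\ge\gamma/(40d)$ from the test, which is more.

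**Optimal tables.** If the top word is not the encoding of a valid name, some clause of the top edge is violated. That edge lies above every leaf. So, under either rule, $z$ earns strictly less than $z^{X^*}$ in every state. An optimal table therefore begins with the name of $X^*$, and $X^*$ must be optimal for $S$. ∎

### 5.3 The Tradeoff Is Tight

**Theorem 4.** *For infinitely many $N$ there is a rule of size $O(N)$ and precision 1, strictly proper on its set of reports, such that every $q$-probe implementation of length $L\ge N\log N$ has*
$$b\le1000\,\frac{q\log(L/N)}{\log N}.$$

The rule asks the expert to bet on a codeword, and its reports are the distributions that correspond to codewords. The proof is in Appendix A. Taking $d=\lceil2\log N/\log(L/N)\rceil$ in Theorem 3 and comparing with Theorem 4 gives (1).

## 6 A One-Bit Scoring Rule

A decision maker may want strong incentives without insisting on a particular rule. In that case one bit is enough. Write $\mathrm{loss}(z,D)$ for the amount by which the expected payment of $z$ under $D$ falls short of that of the best table.

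**Theorem 5.** *For every $N\ge3$ and $0<\epsilon<1$, there is a one-probe rule of length $O(\epsilon^{-2}N\log N)$, together with a map from tables $z$ to distributions $X_z$, such that for all $z$ and all distributions $D$,*
$$\mathrm{loss}(z,D)\ge\frac{\|D-X_z\|_1^2}{64e^3\ln N}-\epsilon.$$
*Conversely, suppose a rule with payments in $[0,1]$ and any number of probes satisfies $\mathrm{loss}(z,D)\ge\gamma\|D-X_z\|_1^2-\epsilon$ for all $z$ and $D$. Then $\gamma\le\epsilon+1/\lfloor\log N\rfloor$.*

Our rule approximates the pseudospherical rule [13] with exponent $p=1+1/\ln N$, a choice familiar from online learning. We need three facts, each valid for $1<p\le2$.

- The space $\ell_p^N$ embeds linearly and isometrically in $L_1$, by means of independent $p$-stable random variables.
- Every $N$-dimensional subspace of $L_1$ embeds linearly in $\ell_1^L$ with distortion $1+\epsilon$, for $L=O(\epsilon^{-2}N\log N)$ (Talagrand [26]).
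- Unit vectors $x,y$ of $\ell_p$ satisfy $\|\frac{x+y}2\|_p\le1-\frac{p-1}8\|x-y\|_p^2$ (see [4]).

*Proof.* By the first two facts, there is an $L\times N$ matrix $A$ such that
$$(1-\epsilon)\|v\|_p\le\|Av\|_1\le\|v\|_p\quad\text{for all }v.$$
In particular, each column of $A$ has $\ell_1$ norm at most 1. Tables are vectors $z\in\{-1,1\}^L$.

> **One-Bit Rule.** In state $\omega$, choose cell $i$ with probability $|A_{i\omega}|$. Pay 1 if $z_i$ is the sign of $A_{i\omega}$, and 0 otherwise. If no cell is chosen, pay $1/2$.

The expected payment under $D$ is $\frac12+\frac12\langle z,AD\rangle$. The best table consists of the signs of $AD$, and it earns at least $\frac12+\frac12(\|D\|_p-\epsilon)$.

Write $\hat X=X/\|X\|_p$, and let $X=X_z$ be a distribution that maximizes $\langle z,A\hat X\rangle$. Then
$$\langle z,A\hat D\rangle\le\Big\langle z,A\,\frac{\hat D+\hat X}2\Big\rangle\le\Big\|\frac{\hat D+\hat X}2\Big\|_p\le1-\frac{\|\hat D-\hat X\|_p^2}{8\ln N}.$$
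Our choice of $p$ gives $\|v\|_p\le\|v\|_1\le e\|v\|_p$. Hence $\|D\|_p\ge1/e$, and
$$\|D-X\|_1\le\frac{2\|\hat D-\hat X\|_1}{\|\hat D\|_1}\le2e\|\hat D-\hat X\|_p.$$
Combining these estimates,
$$\mathrm{loss}(z,D)\ge\frac{\|D\|_p}2\big(1-\langle z,A\hat D\rangle\big)-\frac\epsilon2\ge\frac{\|D-X\|_1^2}{64e^3\ln N}-\epsilon.$$

For the converse, let $G(D)\in[0,1]$ be the best expected payment under $D$. Suppose $D$ is the average of distributions $D_0$ and $D_1$ with disjoint supports, and let $z$ be optimal for $D$. Since $\|D_0-X_z\|_1+\|D_1-X_z\|_1\ge2$,
$$\frac{G(D_0)+G(D_1)}2-G(D)=\frac{\mathrm{loss}(z,D_0)+\mathrm{loss}(z,D_1)}2\ge\gamma-\epsilon.$$
Start from a uniform distribution on $2^{\lfloor\log N\rfloor}$ states. Repeatedly split its support in half, and keep the half with the larger value of $G$. Each of the $\lfloor\log N\rfloor$ steps raises $G$ by at least $\gamma-\epsilon$, and the total rise is at most 1. ∎

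## 7 Final Remarks

When the report may be encoded, query complexity places no restriction on which bounded rule can be used. It affects only the budget, which in the worst case must grow by the factor $1/(1-2^{1-q})$. No separate proof of normalization is needed, since an unnormalized report is one more forgery. Our constructions also make no use of properness, so they apply to any finite menu of bounded contracts.

We count probes rather than time. The clauses in Theorem 3 are prepared once for each rule, in time polynomial in $T$, and the constant $c$ inherited from Lemma 3 is very small. We do not know the best constant fidelity that two probes can guarantee with tables of length polynomial in $T$.

## Appendix

## A Proof of Theorem 4

We show that a fidelity above the stated bound would let us recover a random message from too few cells of its table. The method is due to Goldberg, Gur and Saraogi [14, 15]: guess the frequently probed cells, choose a good scale, and use a capped sampling estimator. We give the argument in full because our robustness comes from incentives, and because we need the dependence on $b$.

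### A.1 The Rule and the Parameters

Let $E:\{0,1\}^k\to\{0,1\}^n$ be the code of Lemma 2, with $k$ large. Let $\Omega=\{1,\dots,n\}\times\{0,1\}$, so that $N=2n=\Theta(k)$. The report named $x$ is uniform on the states $(i,E(x)_i)$. It is paid 1 in those states and 0 in all others. This rule has size $O(N)$ and is strictly proper on these reports. Let $z^x$ be the table for $x$.

Suppose an implementation violates the bound. Since $b\le1$, we have $q\le\log N$ and $L\le N^2$. Put
$$\eta=\frac b{10},\qquad p=\frac k{4L},\qquad\rho=p^8,\qquad M=\left\lfloor\frac{\log N}{32\log(1/p)}\right\rfloor.$$
For large $N$ we have $1/p\le(L/N)^2$. It follows that
$$p\le\frac1{8\log N}\le\eta,\qquad \frac qM\le\eta,\qquad\rho^{-M}\le N^{1/4}.$$

### A.2 Small Patches Do Not Pay

Run the rule on $z^x$ in a state drawn from the report $x$. Let $C_x$ be the set of cells probed with probability greater than $N^{-1/2}$, so that $|C_x|\le q\sqrt N$.

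For $1\le t\le M$, a *$t$-patch* is an assignment of values to a set $K$ of at most $q\rho^{-t}$ cells that agrees with $z^x$ on $K\cap C_x$. Let $y$ be the result of writing such a patch over $z^x$.

The run just described meets a changed cell with probability at most $qN^{-1/4}$. So an expert who believes $x$ loses at most $qN^{-1/4}$ by submitting $y$. By Definition 2 and the distance of the code, she loses at least $b\delta(1-\lambda_y(x))$. Hence $\lambda_y(x)\ge1/2$ for large $N$. Using Definition 2 again, for $i\le k$ and $\omega=(i,1)$,
$$x_i=0\ \Longrightarrow\ P(y,\omega)\le a(\omega)+b/2.\tag{4}$$
If instead $x_i=1$, then $P(z^x,\omega)=a(\omega)+b$.

### A.3 Estimating a Payment from a Sample

Let $U$ contain each cell independently with probability $p$. Fix a state $\omega$, a table $y$, a set $K$ of cells, and a scale $t$.

For a tree $\theta$ used in state $\omega$, let $w_\theta$ be its probability and $g_\theta$ its payment on $y$. Let $Q_\theta$ be the set of cells *outside $K$* that it probes on $y$. Write $\theta\sim\theta'$ if $Q_\theta\cap Q_{\theta'}\ne\emptyset$. With $\tau=p^5\rho^t$, define
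$$Y_\theta=w_\theta\,p^{-|Q_\theta|}\,\mathbf 1[Q_\theta\subseteq U],\qquad\Lambda_\theta=\sum_{\theta'\sim\theta}Y_{\theta'},\qquad F=\sum_\theta g_\theta Y_\theta\,\mathbf 1[\Lambda_\theta\le\tau].$$
The values of $y$ on $K\cup U$ determine $F$: simulate each tree, and discard it if it probes any other cell.

**Lemma 5.** *For all $y$, $K$ and $t$, we have $\Pr[F\ge P(y,\omega)+2\eta]\le e^{-\eta^2/(2\tau)}$.*

*Proof.* We count disjoint families, as in [20]. Put $\mu=P(y,\omega)$ and $h=\lfloor\eta/\tau\rfloor+1$. Let $V$ be the sum of $\prod_jg_{\theta_j}Y_{\theta_j}$ over all $h$-tuples of trees whose sets $Q_{\theta_j}$ are pairwise disjoint. By independence, $\mathbb EV\le\mu^h$.

Suppose $F\ge\mu+2\eta$. Build tuples one tree at a time, using only trees with $\Lambda_\theta\le\tau$. Each choice excludes terms of $F$ that total at most $\tau$. At least $\mu+\eta$ therefore remains available at every step, so $V\ge(\mu+\eta)^h$. By Markov's inequality and $\mu\le1$, this has probability at most $(1+\eta)^{-h}\le e^{-\eta^2/(2\tau)}$. ∎

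**Lemma 6.** *For every $y$ and $\omega$ there are $1\le t\le M$ and a set $K$ of at most $q\rho^{-t}$ cells such that $\Pr[F<P(y,\omega)-3\eta]\le4p$.*

*Proof.* Give a cell *level* $r$ if the rule, run on $y$ in state $\omega$, probes it with probability in $(\rho^{r+1},\rho^r]$. Call a tree *bad for $t$* if, for some $j\ge1$, it probes at least $j$ cells with levels in $\{t,\dots,t+j-1\}$. Otherwise call it *good*.

A tree is bad for at most $q$ values of $t$. To see this, take the least bad $t$ with its interval of levels, then the least bad $t$ beyond that interval, and so on. The intervals are disjoint and cover all bad values, and their total length is at most $q$.

So for some $1\le t\le M$ the bad trees have total probability at most $q/M\le\eta$. Let $K$ be the set of cells of level less than $t$. Each is probed with probability greater than $\rho^t$, so $|K|\le q\rho^{-t}$.

For a good tree $\theta$, list $Q_\theta$ by increasing level. Its $j$-th cell has level at least $t+j$. Charge each $\theta'\sim\theta$ to the last cell of this list that $\theta'$ probes. If that is the $j$-th cell, then $|Q_\theta\cap Q_{\theta'}|\le j$. Hence
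$$\mathbb E[\Lambda_\theta\mid Q_\theta\subseteq U]=\sum_{\theta'\sim\theta}w_{\theta'}\,p^{-|Q_\theta\cap Q_{\theta'}|}\le\sum_{j\ge1}\rho^{t+j}p^{-j}\le2p^7\rho^t.\tag{5}$$

Let $F'=\sum_{\theta\text{ good}}g_\theta Y_\theta$. Its mean is at least $P(y,\omega)-\eta$. By (5), its variance is at most $\sum_{\theta\text{ good}}\mathbb E[Y_\theta\Lambda_\theta]\le2p^7$. By (5) and Markov's inequality, its terms with $\Lambda_\theta>\tau$ have expected total at most $2p^2$.

So, except with probability $2p^7/\eta^2+2p^2/\eta\le4p$, the sum $F'$ is within $\eta$ of its mean and those terms total at most $\eta$. In that case $F\ge P(y,\omega)-3\eta$. ∎

### A.4 The Contradiction

Let $x$ be uniform and independent of $U$. A decoder receives $U$, $C_x$, and the values of $z^x$ on both sets. To guess $x_i$, it sets $\omega=(i,1)$ and computes $F$ for every scale $t$ and every $t$-patch. It answers 1 exactly when one of these values is at least $a(\omega)+0.7b$.

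If $x_i=1$, apply Lemma 6 to $y=z^x$. The true values on the resulting set $K$ form a $t$-patch, so the decoder is right with probability at least $1-4p$.

Suppose $x_i=0$. The number of $t$-patches is at most
$$(2L+1)^{q\rho^{-t}}\le\exp(p^{-2}\rho^{-t}).$$
Each gives a table that does not depend on $U$. By (4) and Lemma 5, each causes a wrong answer with probability at most $\exp(-p^{-3}\rho^{-t}/2)$. The total probability of error is at most $\sum_{t\ge1}\exp(-p^{-2}\rho^{-t})=o(1)$.

The decoder thus recovers each of $k$ independent uniform bits with error $o(1)$. By Fano's inequality, its input carries $(1-o(1))k$ bits of information about $x$. But $U$ is independent of $x$, so its input carries at most
$$\mathbb E|U|+q\sqrt N\log(2L+1)=k/4+o(k)$$
bits. This is a contradiction. ∎
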